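# Neural Networks with Few Neurons Can Have Exponentially Many Spurious Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

For the common activation functions, a single neuron that learns from $k$ orthonormal teacher neurons under Gaussian inputs aligns with their average. One may hope that the landscape of a few neurons is comparably simple. We show that convexity and monotonicity of the activation cannot guarantee this. We construct fixed convex nondecreasing activations, including smooth ones arbitrarily close to softplus and to ReLU, with the following property for large $k$. One neuron still aligns with the average, but every normalized $n\times k$ partial Hadamard matrix yields a spurious local minimum of the $n$-neuron network, for $2\le n\le\delta k$ and a constant $\delta>0$. If $k$ is a power of two and $n=o(k/\log^2k)$, these minima compute $2^{(1-o(1))(n-1)k}$ distinct functions. Neuron splitting carries them to every larger width. The same counts hold for ReLU networks with biases that learn from a teacher with $2k$ ReLU neurons. For a polynomial activation, we prove that the order $nk$ of the exponent is exact. Bias-free ReLU and softplus networks themselves are not covered.

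## 1 Introduction

Very wide shallow networks enjoy global convergence guarantees (Chizat & Bach, 2018). The opposite extreme is studied in *Towards a Complete Theory of Neural Networks with Few Neurons*, cited below as [FN]. That paper considers Gaussian inputs and an orthonormal teacher, and describes the optimal single neuron as a damped average of the teacher neurons. For two neurons it points to an optimum and a line of symmetry-induced critical points, and asks whether there are other non-trivial critical points. Its general hypotheses hold for the convex activations that we construct. This leads to our question: *how complicated can the landscape of a few neurons be when the landscape of one neuron is simple?*

In this work, we show that it can have about one bit of freedom for every weight outside the first neuron. A concrete example is a ReLU with its corner cut off,
$$\sigma_b(x)=\max\{0,\ (x+b)/2,\ x\},\qquad b>1, \tag{1}$$
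used by both the teacher and the student. For a large even number $k$ of teacher neurons, every non-trivial critical point of one neuron is parallel to the teacher average. Two neurons already have spurious local minima that compute at least $\frac12\binom{k}{k/2}$ distinct functions. With $n=o(k/\log^2k)$ neurons and $k$ a power of two, the count is $2^{(1-o(1))(n-1)k}$.

At these minima no student neuron copies a teacher neuron. Instead, the incoming vectors follow the rows of a partial Hadamard matrix, whose all-ones row is the averaging neuron.

Going beyond few neurons, we show that the splitting matrix of the averaging neuron is negative definite. The minima therefore survive at all larger widths. For $k$ a large power of two, even a student wider than its teacher has spurious minima computing $2^{\Omega(k^2/\log^2k)}$ functions.

### 1.1 Related Work

Auer et al. (1995) obtain exponentially many local minima for one neuron by designing a finite data set. For Gaussian inputs and an orthonormal ReLU teacher, Safran & Shamir (2018) prove that spurious minima exist. Arjevani & Field (2021) and J. Huang et al. (2026) describe block-symmetric families of them for students at least as wide as the teacher. Permutation symmetry turns one such minimum into at most $k!$ functions. Closest to our setting, Şimşek et al. (2023) construct copy-average critical points for erf. These are indexed by groupings of the teacher neurons, of which there are at most $(n+1)^k$.

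Two recent papers treat arbitrary width. Zimmermann et al. (2026) give a planar three-neuron ReLU teacher with spurious minima at every width from three on. L. Huang et al. (2026) find $2^{n-1}$ components of local minima for a polynomial target on a box. Their components come from allocating duplicated neurons and realize $n$ functions. We count distinct functions, and we know of no earlier count of spurious minima that is exponential in $nk$ for Gaussian inputs and an orthonormal teacher.

Several ingredients are known.

- Affine pieces of an activation are a source of spurious minima (Christof & Kowalczyk, 2024).
- The extrema of $\sum_iu_i^4$ on the sphere underlie independent component analysis (Delfosse & Loubaton, 1995).
- Rescaled Hadamard matrices minimize the entrywise 4-norm among orthogonal matrices (see Banica, 2019).
- Neuron splitting is due to Fukumizu & Amari (2000). The signed splitting into many copies that we use is analyzed for smooth activations by Ding et al. (2026).

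## 2 Preliminaries and Overview

### 2.1 The Loss in the Hermite Basis

Let $x\sim\mathcal N(0,I_d)$ with $d\ge k$. We write $\langle\cdot\rangle$ for Gaussian averages, $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. The student, the teacher and the loss are
$$f(x|\theta)=\sum_{j=0}^{n-1}a_j\sigma(w_j\cdot x),\qquad f^*(x)=\sum_{i=1}^k\sigma(v_i\cdot x),\qquad L_n(\theta)=\|f-f^*\|^2 .$$
The $v_i$ are orthonormal, and we take them to be the first $k$ coordinate vectors. Put $\mathbf 1=v_1+\dots+v_k$ and $m=n-1$, and write $w_j=r_ju_j$ with $|u_j|=1$.

A local minimum is *spurious* if its loss exceeds $\inf L_n$. A parameter is *irreducible* if its outgoing weights are non-zero and its incoming vectors are distinct. Positive constants $c,C$ depend only on the activation and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

Let $z$ be a standard Gaussian with density $\varphi$, and let $h_p$ be the orthonormal Hermite polynomials. With $c_p(r)=\langle\sigma(rz)h_p(z)\rangle$, the potential of [FN] is
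$$g(r,r',u\cdot u')=\langle\sigma(ru\cdot x)\,\sigma(r'u'\cdot x)\rangle=\sum_{p\ge0}c_p(r)c_p(r')(u\cdot u')^p. \tag{2}$$
The nonlinear energy of a neuron and its quadratic fraction are
$$N(r)=\sum_{p\ge2}c_p(r)^2,\qquad q(r)=c_2(r)^2/N(r).$$
For the teacher we write $c_p^*=c_p(1)$ and $N^*=N(1)$.

### 2.2 Partial Hadamard Matrices

A *partial Hadamard matrix* has entries $\pm1$ and orthogonal rows. It is *normalized* if its first row is all ones. For a normalized $n\times k$ matrix $S$, let $s_0,\dots,s_m\in\mathbb R^d$ be its rows, divided by $\sqrt k$ and padded with zeros. These vectors are orthonormal, and $s_0=\mathbf 1/\sqrt k$.

Precise counts are given by de Launey & Levin (2010) and, for $k\gg n^3$, by Davis (2026). We only need the exponent, but in a wider range.

**Lemma 2.1.** *Let $n\ge2$ and $\ell=\lceil\log_2n\rceil$, and let $2^\ell$ divide $k$. There are at least $2^{(n-1)k-n^2\ell\log_2(k+1)}$ normalized $n\times k$ partial Hadamard matrices.*

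All proofs are in the appendices.

## 3 Partial Hadamard Matrices Give Local Minima

We begin with the properties of the activation that we use.

**Assumption 3.1.**

*i. The function $\sigma$ is continuous with at most polynomial growth, and $\sigma(x)-x/2$ is even. Moreover $\sigma(0)>0$, $c_0^*>0$, and $\sigma(x)=\sigma(0)+x/2+O(x^8)$ as $x\to0$.*

*ii. There is a compact interval $I\subset(0,\infty)$ on which*
$$c_2(r)c_2^*>0>c_4(r)c_4^*,$$
*and the maximum of $q$ over $I$ is not attained at an endpoint.*

We call $\sigma$ a *flat rectifier* if it is convex, nondecreasing and not affine, if $\sigma(x)-x/2$ is even, and if $\sigma$ is affine near $0$. Then $0\le\sigma'\le1$. Since $\sigma'$ and the measure $\sigma''$ are non-negative and non-zero, both $g$ and its derivative in the correlation are strictly increasing in the correlation. These are the hypotheses placed on the potential in [FN].

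**Lemma 3.2.** *The following activations satisfy Assumption 3.1:*

*a. the flat rectifier $\sigma_b$ in Eq. 1, for every $b>1$;*

*b. some $C^\infty$ flat rectifier within any prescribed uniform distance of ReLU, and likewise of any softplus $\beta^{-1}\log(1+e^{\beta x})$;*

*c. the polynomial $1+x/2+x^8-x^{10}/12$.*

For flat rectifiers, one neuron aligns with the teacher as described in [FN]. We prove this directly.

**Proposition 3.3.** *Let $\sigma$ be a flat rectifier and let $k$ be large enough. At every critical point of $L_1$ with $a_0\ne0$ and $w_0\ne0$, the incoming vector is parallel to $\mathbf 1$.*

A second neuron changes the picture.

**Theorem 3.4.** *Under Assumption 3.1, there are $\delta>0$ and $k_0$ such that the following holds for $d\ge k\ge k_0$ and $2\le n\le\delta k$. For every normalized $n\times k$ partial Hadamard matrix $S$, the loss $L_n$ has an irreducible local minimum $\theta_S$ with these properties.*

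*i. Neuron $0$ approximately averages the teacher: $a_0\asymp k$ and $|a_0w_0-\mathbf 1|\le C\sqrt n$. The other neurons satisfy $r_j\in I$ and $\sum_{j\ge1}|u_j-s_j|^2\le Ck^{-3/2}$.*

*ii. We have $L_n(\theta_S)\ge\inf L_n+c(n-1)$ and $L_n(\theta_S)\ge ck$.*

*iii. There are pairwise disjoint compact sets $\mathcal V_S$ such that $\theta_S$ minimizes the loss on $\mathcal V_S$, and the loss is strictly larger on the boundary of $\mathcal V_S$.*

*iv. The minima $\theta_S$ and $\theta_{S'}$ compute the same function only if $S$ and $S'$ agree up to the order and the signs of their last $n-1$ rows.*

The mechanism is as follows. The averaging neuron has norm of order $k^{-1/2}$, so it is almost affine, and it absorbs the affine part of the residual. The other neurons fit the quadratic part of the teacher. That part is invariant under rotations of the teacher span, so it only asks them to be orthogonal and to lie in this span.

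The tie is broken by the terms $-2a_jc_4(r_j)c_4^*\sum_iu_{ji}^4$. If the two fourth coefficients had the same sign, these terms would favor copying. Under Assumption 3.1 they favor coordinates of equal magnitude, with arbitrary signs.

**Corollary 3.5.** *In Theorem 3.4, let $2^\ell$ divide $k$, where $\ell=\lceil\log_2n\rceil$. The minima $\theta_S$ compute at least*
$$2^{(n-1)k-2n^2\ell\log_2(k+1)}$$
*distinct functions, and at least $\frac12\binom k{k/2}$ if $n=2$. For $n=o(k/\log^2k)$ the count is $2^{(1-o(1))(n-1)k}$. If also $n/\log k\to\infty$, this remains true after identifying functions that differ by a permutation of the teacher neurons.*

No bound of larger exponential order can hold under Assumption 3.1.

**Corollary 3.6.** *Let $\sigma$ be the polynomial in Lemma 3.2. Let $d=k\to\infty$ along powers of two, with $2\le n=o(k/\log^2k)$. The number of connected components of the critical set that contain a spurious local minimum lies between $2^{(1-o(1))(n-1)k}$ and $41^{n(k+1)}$.*

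### 3.1 Random Directions Are Trapped

The minima lie in a valley that, for $n\ll k$, contains most orthonormal frames. Consider an initialization in which $u_1,\dots,u_m$ form a uniformly random orthonormal frame in the teacher span, with common values $a_j=a_*$ and $r_j=r_*$. Neuron $0$ is chosen to fit the affine part:
$$a_0\sigma(0)+ma_*c_0(r_*)=kc_0^*,\qquad \sum_{j\ge0}a_jw_j=\mathbf 1 .$$

**Proposition 3.7.** *Under the hypotheses of Theorem 3.4, there is a pair $(a_*,r_*)$, depending only on $\sigma$ and $k$, for which the following holds with probability at least $1-2\sqrt{n/k}$. Along every continuous path of non-increasing loss from this initialization, $|u_j\cdot v_i|\le C(n/k)^{1/8}$ for all $i,j$, and the loss stays above $\inf L_n+c(n-1)$.*

This covers gradient flow and needs no divisibility condition on $k$.

## 4 Neuron Splitting Carries the Minima to Every Width

The effect of splitting a neuron is governed by the matrix $Y$ of Fukumizu & Amari (2000) and [FN, Eq. 19]. We prove that $Y$ is negative definite for the averaging neuron of $\theta_S$, and deduce the following.

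**Theorem 4.1.** *Let $\sigma$ be a flat rectifier satisfying Assumption 3.1, and take $\delta$ small enough and $k_0$ large enough in Theorem 3.4. Split the averaging neuron of $\theta_S$ as*
$$(w_0,a_0)\to(w_0,\mu_0a_0)\oplus\dots\oplus(w_0,\mu_ha_0),\qquad \mu_1,\dots,\mu_h<0,\quad\sum_l\mu_l=1 .$$
*The result is a spurious local minimum of $L_{n+h}$. Consequently, if $k$ is a large power of two, then for every width $n\ge2$ the spurious local minima of $L_n$ compute at least*
$$2^{\,ck\min\{n,\ k/\log^2k\}} \tag{3}$$
*distinct functions.*

The split minima are reducible, and we do not claim property (iii) for them.

### 4.1 ReLU Networks with Biases

The student does not need a special activation. Since $\sigma_2(x)=\frac12(x+2)_++\frac12(x-2)_+$, the target $\sum_i\sigma_2(v_i\cdot x)$ is an ordinary ReLU network with $2k$ neurons.

**Theorem 4.2.** *Fit this target by $\sum_{j=0}^{n-1}a_j(w_j\cdot x+\beta_j)_+$ with all parameters trainable, and let $k$ be a large power of two. For every $n\ge2$, the number of distinct functions computed by spurious local minima is at least the quantity in Eq. 3. For $2\le n=o(k/\log^2k)$, it is at least $2^{(1-o(1))(n-1)k}$.*

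## 5 Conclusion & Future Directions

We showed that a simple one-neuron landscape is compatible with exponentially many spurious minima at two neurons, and with a number exponential in $nk$ at $n$ neurons, in the range of Corollary 3.5. A theorem excluding such minima must use more than the monotonicity of the potential and its derivative, and more than uniform closeness to softplus or ReLU.

For softplus and ReLU themselves, $c_4(r)<0$ at every scale, so Assumption 3.1 fails. Our results say nothing about their bias-free landscapes. We also leave open whether the factor $\log^2k$ and the divisibility condition can be removed, and how often a standard initialization enters the valley of Section 3.1.

## References

[FN] Anonymous. Towards a complete theory of neural networks with few neurons. Manuscript under double-blind review.

Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. *NeurIPS*, 2021.

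P. Auer, M. Herbster, and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

T. Banica. Invitation to Hadamard matrices. arXiv:1910.06911, 2019.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. *Constructive Approximation*, 60:197–224, 2024.

D. Davis. Counting partial Hadamard matrices in the cubic regime. arXiv:2603.30013, 2026.

W. de Launey and D. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. arXiv:1003.4003, 2010.

N. Delfosse and P. Loubaton. Adaptive blind separation of independent sources: a deflation approach. *Signal Processing*, 45:59–83, 1995.

T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

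K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13:317–327, 2000.

R. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16, 1970.

J. Huang, B. Loureiro, and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

L. Huang, L. Pang, T. Wang, and J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.

J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS*, 15:275–280, 1964.

I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

B. Şimşek, A. Bendjeddou, W. Gerstner, and J. Brea. Should under-parameterized student networks copy or average teacher weights? *NeurIPS*, 2023.

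J. P. Zimmermann, A. Balakin, M. Grillo, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Counting Partial Hadamard Matrices

*Proof of Lemma 2.1.* Let $P(s,t)$ be the number of $s\times t$ partial Hadamard matrices. If four of them satisfy $AB^T=A'B'^T$, then
$$\begin{bmatrix}A&A'\\B&-B'\end{bmatrix}$$
is a $2s\times2t$ partial Hadamard matrix. The product $AB^T$ takes at most $(t+1)^{s^2}$ values. Counting coincidences with the Cauchy–Schwarz inequality gives
$$P(2s,2t)\ge P(s,t)^4/(t+1)^{s^2}.$$
Put $p=k/2^\ell$ and $E_i=\log_2P(2^i,2^ip)/(4^ip)$. Then $E_0=1$, and $E_{i+1}\ge E_i-\log_2(k+1)/(4p)$ for $i<\ell$. Hence
$$\log_2P(2^\ell,k)\ge2^\ell k-4^{\ell-1}\ell\log_2(k+1).$$
Deleting the last $2^\ell-n$ rows is at most $2^{(2^\ell-n)k}$-to-one. Normalizing by changes of column signs is $2^k$-to-one. Since $4^{\ell-1}\le n^2$, the lemma follows. □

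## B Properties of the Activation Functions

### B.1 Proof of Lemma 3.2

Assumption 3.1(i) is immediate in each case, so we check (ii).

**(a)** Define
$$Q(t)=\mathbb P(z>t),\qquad M_1(t)=\langle(z-t)_+\rangle=\varphi-tQ,\qquad M_2(t)=\langle(z-t)_+^2\rangle=(1+t^2)Q-t\varphi .$$
With $t=b/r$, the second derivative of $z\mapsto\sigma_b(rz)$ consists of masses $r/2$ at $\pm t$. Therefore
$$c_2(r)=\frac{r\varphi(t)}{\sqrt2},\qquad c_4(r)=\frac{r(t^2-1)\varphi(t)}{\sqrt{24}},\qquad q(r)=\frac{\varphi(t)^2}{M_2(t)-2M_1(t)^2}.$$
The teacher has $t=b>1$, so the sign conditions hold for $0<t<1$. To three decimals, the last expression equals $0.876$, $0.967$ and $0.953$ at $t=0$, $0.8$ and $1$. We take $I=\{b/t:\epsilon\le t\le1-\epsilon\}$ with $\epsilon$ small.

**(b)** Suppose that a function has a bounded even second derivative $\nu$. Its coefficients for $p\ge2$ are
$$c_p(r)=r^2\langle\nu(rz)h_{p-2}(z)\rangle/\sqrt{p(p-1)} .$$
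Thus $q(r)$ depends continuously on $\nu(r\,\cdot)\in L^2\setminus\{0\}$ and is unchanged when $\nu$ is multiplied by a constant. It equals $1$ if $\nu$ is constant and is smaller otherwise. Also, $c_4(r)$ has the sign of the covariance of $\nu(rz)$ and $z^2$.

Let $\nu$ equal $0$, $1$ and $2$ on $|x|\le\tau$, $\tau<|x|\le1$ and $|x|>1$ respectively. It is nondecreasing in $|x|$, so $c_2(r),c_4(r)>0$ for all $r$. As $\tau\to0$, we have in $L^2$
$$\nu(\tau z)\to1_{|z|>1},\qquad \nu(\sqrt\tau z)\to1,\qquad \nu(z)\to1+1_{|z|>1}.$$
Fix $\tau$ so that $q(\sqrt\tau)>\max\{q(\tau),q(1)\}$. This inequality, and the positivity of $c_2,c_4$ on $[\tau,1]$, are stable under small $L^2$ changes of $\nu$. We may therefore replace $\nu$ by a smooth even probability density with compact support that vanishes near $0$.

Let $\bar\sigma$ be ReLU or a softplus. Its second derivative is a point mass at $0$ or an even density decreasing in $|x|$, so it has $c_2^*>0>c_4^*$. Let $\kappa$ be a smooth even cutoff with values in $[0,1]$, equal to $1$ near $0$ and supported in $[-\epsilon,\epsilon]$. Put $\omega=\int\kappa\,\bar\sigma''>0$, and define $\sigma$ by
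$$\sigma(0)=\bar\sigma(0)+\epsilon,\qquad\sigma'(0)=\tfrac12,\qquad\sigma''=(1-\kappa)\bar\sigma''+(\omega/s)\,\nu(\cdot/s).$$
For small $s$ this is a smooth flat rectifier with $\sigma'=\bar\sigma'$ outside $[-\epsilon,\epsilon]$. Hence $|\sigma-\bar\sigma|\le2\epsilon$, and $c_2^*>0>c_4^*$ still holds if $\epsilon$ is small. Finally, $(s/\omega)\sigma''(s\,\cdot)\to\nu$ uniformly as $s\to0$. So (ii) holds with $I=[s\tau,s]$ for small $s$.

**(c)** Put $y=r^2/12$. The Gaussian moments give
$$\sqrt2\,c_2=r^8(840-9450y),\qquad\sqrt{24}\,c_4=r^8(5040-75600y),$$
$$N=r^{16}(2016000-68720400y+653836050y^2).$$
The teacher has $y=1/12$, so $c_2^*>0>c_4^*$. Also $c_0^*=27.25$. Both $c_2$ and $c_4$ are positive for $0<y<1/15$. As a function of $y$, and to three decimals, $q$ equals $0.175$, $0.341$ and $0.065$ at $0$, $1/25$ and $1/15$. We take the interval corresponding to $\epsilon\le y\le1/15-\epsilon$. □

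### B.2 Proof of Proposition 3.3

Write $w_0=ru$. Let $B(\rho)=\langle\sigma'(rz)\sigma'(z')\rangle$, where $z,z'$ are standard Gaussians with correlation $\rho$. By Stein's lemma, the derivative of $L_1$ in a direction $\xi\perp u$ is $-2a_0\sum_{i\le k}\xi_iB(u_i)$. At a critical point we thus have
$$\sum_{i\le k}B(u_i)v_i=\lambda u$$
for some $\lambda$.

Write $\sigma'=\frac12+\psi$. The function $\psi$ is odd, is bounded by $\frac12$, and vanishes near $0$. Hence
$$0<\tfrac14-\tfrac12\langle|\psi(z)|\rangle\le B\le\tfrac12$$
uniformly in $r$. It follows that $u$ lies in the teacher span, that $|\lambda|\ge c\sqrt k$, and that $|u_i|\le\frac12$ for large $k$.

By the Hermite expansion, $B$ is a power series whose coefficients have absolute sum at most $1$. It is therefore $1$-Lipschitz on $[-\frac12,\frac12]$. So $|\lambda||u_i-u_l|\le|u_i-u_l|$ for $i,l\le k$, which forces $u_i=u_l$. □

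## C Proofs for Networks with Few Neurons

We first construct a valley on which the loss is comparable to a sum of non-negative terms. Theorem 3.4 and Proposition 3.7 both follow from this estimate.

### C.1 The Loss in the Valley

Define
$$G_r(y)=\sum_{p\ge1}c_{2p}(r)c_{2p}^*\,y^p,\qquad K_{r,r'}(\rho)=\sum_{p\ge2}c_p(r)c_p(r')\rho^p .$$
By Cauchy–Schwarz, the absolute sums of their coefficients are bounded uniformly for $r,r'\in I$. Assumption 3.1(ii) then gives an $\eta\in(0,\frac14)$ such that
$$G_r'(y)\asymp1,\qquad -G_r''(y)\asymp1,\qquad K_{r,r'}(\rho)\asymp\rho^2 \tag{4}$$
for all $r,r'\in I$, $0\le y\le2\eta$ and $|\rho|\le\eta$.

**Outgoing weights and norms.** Let
$$F_k(a,r)=a^2N(r)-2akG_r(1/k).$$
As $k\to\infty$, this converges to $a^2N(r)-2ac_2(r)c_2^*$, uniformly for $r\in I$ and bounded $a$. For fixed $r$, the limit is minimized at $a(r)=c_2(r)c_2^*/N(r)>0$, with value $-(c_2^*)^2q(r)$.

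Choose $0<a_-<\min_Ia(r)$ and $a_+>\max_Ia(r)$. Put $\Omega=[a_-,a_+]\times I$ and $\gamma_k=-\min_\Omega F_k$. The limit function has no minimizer on $\partial\Omega$. After decreasing $\eta$, we therefore have for large $k$
$$F_k+\gamma_k>\eta^2\quad\text{on }\partial\Omega. \tag{5}$$
Also $\gamma_k\to(c_2^*)^2\max_Iq\le N^*-(c_4^*)^2$, so
$$N^*-\gamma_k\ge c. \tag{6}$$

**The valley.** Put $\rho_{jl}=u_j\cdot u_l$ and
$$\zeta_0=a_0\sigma(0)+\sum_{j\ge1}a_jc_0(r_j)-kc_0^*,\qquad \zeta_1=\frac12\Big(\sum_{j\ge0}a_jw_j-\mathbf 1\Big),$$
$$D(u)=\sum_{i\le k}\Big(u_i^2-\frac1k\Big)^2+\sum_{i>k}u_i^2 .$$
With $j,l$ ranging over $1,\dots,m$, define
$$X(\theta)=\zeta_0^2+|\zeta_1|^2+\sum_j\big(F_k(a_j,r_j)+\gamma_k\big)+\sum_jD(u_j)+\sum_{j\ne l}\rho_{jl}^2,$$
$$\mathcal V=\{\theta:\ (a_j,r_j)\in\Omega\text{ for all }j\ge1,\ X(\theta)\le\eta^2\}.$$
By Eq. 5, every point of $\mathcal V$ with $X<\eta^2$ is an interior point.

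On $\mathcal V$, the Gram matrix of $u_1,\dots,u_m$ has operator norm at most $1+\eta$. The bounds on $\zeta_0$ and $\zeta_1$ then give
$$|a_0\sigma(0)-kc_0^*|\le Cm,\qquad|a_0w_0-\mathbf 1|\le C\sqrt m.$$
For $m\le\delta k$ with $\delta$ small, it follows that
$$a_0\asymp k,\qquad r_0\asymp k^{-1/2},\qquad|u_0-s_0|\le C\sqrt{m/k}. \tag{7}$$
In particular, $\mathcal V$ is compact. The constants here and in the next lemma remain valid when $\delta$ is decreased.

**Lemma C.1.** *Let $L^\circ=kN^*-m\gamma_k$. On $\mathcal V$,*
$$cX-Ck^{-5/2}\ \le\ L_n-L^\circ\ \le\ CX+Ck^{-5/2}.$$

*Proof.* Let $\psi^\sharp$ denote a function $\psi$ minus its $L^2$ projection onto affine functions. Since $\sigma(x)-x/2$ is even, the affine projection of $\sigma(w\cdot x)$ is $c_0(|w|)+w\cdot x/2$. Hence $f-f^*=e_1+R$, where
$$e_1=\zeta_0+\zeta_1\cdot x+\Big(\sum_{j\ge1}a_j\sigma(w_j\cdot x)-f^*\Big)^\sharp,\qquad R=a_0\Big(\sigma(w_0\cdot x)-\sigma(0)-\frac{w_0\cdot x}2\Big). \tag{8}$$
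The teacher has $c_p^*=0$ for odd $p\ge3$. So Eq. 2 gives
$$\|e_1\|^2=\zeta_0^2+|\zeta_1|^2+kN^*+\sum_j\Big(a_j^2N(r_j)-2a_j\sum_{i\le k}G_{r_j}(u_{ji}^2)\Big)+\sum_{j\ne l}a_ja_lK_{r_j,r_l}(\rho_{jl}).$$
On $\mathcal V$ we have $|\rho_{jl}|\le\eta$, and $u_{ji}^2\le\eta+1/k\le2\eta$ for $i\le k$. Expand $G_r$ around $1/k$ and use $|u|=1$. For some $y_i\in[0,2\eta]$,
$$kG_r(1/k)-\sum_{i\le k}G_r(u_i^2)=G_r'(1/k)\sum_{i>k}u_i^2-\frac12\sum_{i\le k}G_r''(y_i)\Big(u_i^2-\frac1k\Big)^2 .$$
By Eq. 4 the right-hand side is $\asymp D(u)$, and each interaction term is $\asymp\rho_{jl}^2$. Therefore $\|e_1\|^2-L^\circ\asymp X$, and in particular $\|e_1\|\le C\sqrt k$.

Assumption 3.1(i) and Eq. 7 give $\|R\|\le Ca_0r_0^8\le Ck^{-3}$. Thus $|L_n-\|e_1\|^2|\le Ck^{-5/2}$. □

**Lemma C.2.** *On $\mathcal V$, we have $L_n\ge\inf L_n+cm$ and $L_n\ge ck$.*

*Proof.* Let neurons $1,\dots,m$ copy the first $m$ teacher neurons. Choose neuron $0$ so that $a_0\sigma(0)=(k-m)c_0^*$ and $a_0w_0=\sum_{i>m}v_i$. By the same bound on $R$, this network has loss $(k-m)N^*+O(k^{-5/2})$.

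On $\mathcal V$, Lemma C.1 and Eq. 6 give $L_n\ge(k-m)N^*+cm-Ck^{-5/2}$. Both claims follow. □

### C.2 Proof of Theorem 3.4

**Existence.** Let
$$\mathcal V_S=\{\theta\in\mathcal V:\ X(\theta)\le1/(4k^2),\ \ s_{ji}u_{ji}\ge0\text{ for all }j\ge1,\ i\le k\}.$$
This set is compact, and on it $u_{ji}^2\ge1/(2k)$ for $j\ge1$ and $i\le k$. So the sign constraints are never active, the sets $\mathcal V_S$ are disjoint, and $X=1/(4k^2)$ on their boundaries.

The set $\mathcal V_S$ contains a point with $X=0$. To obtain it, take $u_j=s_j$, let each $(a_j,r_j)$ minimize $F_k$ on $\Omega$, and solve $\zeta_0=0$ and $\zeta_1=0$ for neuron $0$. By Lemma C.1, the loss at this point is at most $L^\circ+Ck^{-5/2}$. On the boundary it is at least $L^\circ+ck^{-2}-Ck^{-5/2}$, which is larger for large $k$.

A minimizer $\theta_S$ over $\mathcal V_S$ is therefore interior, so it is a local minimum. This proves (iii), and Lemma C.2 gives (ii).

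**Location.** Lemma C.1 also gives $X(\theta_S)\le Ck^{-5/2}$. Since $u_{ji}$ and $s_{ji}$ have the same sign,
$$(u_{ji}^2-1/k)^2\ge(u_{ji}-s_{ji})^2/k .$$
Hence $\sum_{j\ge1}|u_j-s_j|^2\le kX\le Ck^{-3/2}$. Together with the bounds on neuron $0$ in Section C.1, this proves (i).

For small $\delta$, Eq. 7 now gives $\sum_{j\ge0}|u_j-s_j|^2<\frac14$. So $u_0,\dots,u_m$ are linearly independent. All outgoing weights are positive, so $\theta_S$ is irreducible.

**Distinct functions.** The fourth Hermite component of $f$ determines the tensor
$$T=\sum_{j\ge0}a_jc_4(r_j)\,u_j^{\otimes4}.$$
We recall the standard uniqueness argument for such decompositions (see Harshman, 1970). Let $J$ be the set of indices with non-zero coefficient, so that $J\supseteq\{1,\dots,m\}$. By linear independence, the contractions $T(y,y,\cdot,\cdot)$ span the same space as $\{u_ju_j^T:j\in J\}$. The rank-one matrices in this space are exactly the non-zero multiples of these generators. Thus $f$ determines the set $\{\pm u_j:j\in J\}$.

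Suppose that $\theta_S$ and $\theta_{S'}$ compute the same function. Then each $u_j$ with $j\ge1$ equals some $\pm u_l'$. We cannot have $l=0$, because $u_0'$ and $u_j$ are within $\frac12$ of the orthogonal unit vectors $s_0$ and $s_j$. So $|s_j\mp s_l'|\le Ck^{-3/4}$. Distinct normalized sign vectors are at distance at least $2/\sqrt k$, hence $s_j=\pm s_l'$. This proves (iv). □

### C.3 Proofs of the Corollaries

*Proof of Corollary 3.5.* By (iv), at most $2^mm!\le2^{n^2\ell}$ matrices give the same function. Lemma 2.1 gives the first bound. For $n=2$ there are exactly $\binom k{k/2}$ normalized matrices. Identifying permutations of the teacher neurons costs at most a factor $k!\le2^{k\log_2k}$. □

*Proof of Corollary 3.6.* A polynomial is constant on each connected component of its critical set. By (iii), the component of $\theta_S$ cannot leave $\mathcal V_S$. Lemma 2.1 then gives the lower bound.

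Milnor (1964) proves that the common real zero set of polynomials of degree at most $e$ in $P$ variables has at most $e(2e-1)^{P-1}$ connected components. The loss has degree $22$ in $P=n(k+1)$ variables. Applying this bound to its gradient gives the upper bound. □

### C.4 Proof of Proposition 3.7

Let $(a_*,r_*)$ minimize $F_k$ on $\Omega$. At initialization, $X=\sum_jD(u_j)$. A uniform unit vector in $\mathbb R^k$ has
$$\mathbb E\,D(u)=\frac3{k+2}-\frac1k\le\frac2k .$$
By Markov's inequality, $X\le\sqrt{m/k}$ with probability at least $1-2\sqrt{m/k}$. For small $\delta$, the path then starts in $\mathcal V$.

As long as it stays there, Lemma C.1 gives $X\le C\sqrt{m/k}$, which is less than $\eta^2$ for small $\delta$. So the path never reaches the boundary of $\mathcal V$. The overlap bounds follow from $u_{ji}^2\le1/k+\sqrt X$ for $j\ge1$, and from Eq. 7 for $j=0$. The loss bound is Lemma C.2. □

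## D Splitting the Averaging Neuron

### D.1 The Splitting Matrix Is Negative Definite

Let $\sigma$ be a flat rectifier. For the residual $e=f(\cdot|\theta)-f^*$, put
$$\Psi_\theta(w)=\langle e(x)\,\sigma(w\cdot x)\rangle .$$
The splitting matrix is $Y=2a_0\nabla^2\Psi_\theta(w_0)$. For $w=ru\ne0$,
$$\xi^T\nabla^2\Psi_\theta(w)\,\xi=\frac1r\int\big\langle e(x)(\xi\cdot x)^2\ \big|\ u\cdot x=y/r\big\rangle\,\varphi(y/r)\,\sigma''(dy). \tag{9}$$
This is immediate for smooth $\sigma$. It follows in general by mollification, since $e$ is Lipschitz and $\sigma''$ is a measure of mass at most $1$. The right-hand side is jointly continuous in $(\theta,w)$.

**Lemma D.1.** *For small $\delta$ and large $k$, the matrix $\nabla^2\Psi_\theta(w_0)$ is negative definite for every $\theta\in\mathcal V$.*

*Proof.* Let $[-b,b]$ be the largest interval around $0$ on which $\sigma$ is affine. Only $|y|\ge b$ contributes to Eq. 9. Put $t=y/r_0$, so that $|t|\ge c\sqrt k$ by Eq. 7. Write $\langle\cdot\rangle_t$ for the average conditional on $u_0\cdot x=t$.

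*The teacher on the hyperplane.* The function $\Delta(s)=\langle\sigma(z+s)\rangle-c_0^*-s/2$ is even and strictly convex, and it vanishes at $0$. So $\Delta(s)/|s|$ is positive and increasing in $|s|$. Jensen's inequality and $u_0\cdot s_0\ge\frac12$ give
$$\big\langle(f^*)^\sharp(x+tu_0)\big\rangle=\sum_{i\le k}\Delta(tu_{0i})\ \ge\ k\,\Delta\Big(\frac{t\,u_0\cdot s_0}{\sqrt k}\Big)\ \ge\ c|t|\sqrt k .$$

*The residual on the hyperplane.* In Eq. 8, the function $e_1+(f^*)^\sharp$ has mean $\zeta_0$ and is $C\sqrt m$-Lipschitz, by the bound on the Gram matrix. The function $e_1$ is $C\sqrt k$-Lipschitz, so $\langle e_1\rangle_t$ and $\langle e_1(x+tu_0)\rangle$ differ by at most $C\sqrt k$. Therefore
$$\langle e_1\rangle_t\le C\sqrt k+C|t|\sqrt m-c|t|\sqrt k\le-ck$$
for small $\delta$ and large $k$. The remainder $R$ is constant on the hyperplane and is at most $Ck(|y|-b)$.

The Gaussian Poincaré inequality bounds the conditional standard deviation $\mathrm{sd}_t(e)$ by $C\sqrt k$. Any affine function $A$ satisfies $\langle A^4\rangle_t\le3\langle A^2\rangle_t^2$. Cauchy–Schwarz then yields
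$$\langle eA^2\rangle_t\le\big(\langle e\rangle_t+\sqrt3\,\mathrm{sd}_t(e)\big)\langle A^2\rangle_t\le k\big(C(|y|-b)-c\big)\langle A^2\rangle_t . \tag{10}$$

*Integration.* Fix $\lambda>0$, depending only on $\sigma$, such that the last bracket is at most $-c/2$ for $|y|\le b+2\lambda$. By the choice of $b$, we have $\sigma''([b,b+\lambda])>0$. For $A=\xi\cdot x$ with $|\xi|=1$, we have $1\le\langle A^2\rangle_t\le t^2$. Eq. 9 now gives
$$r_0\,\xi^T\nabla^2\Psi_\theta(w_0)\,\xi\le-ck\,\varphi\Big(\frac{b+\lambda}{r_0}\Big)+\frac{Ck}{r_0^2}\sup_{y\ge b+2\lambda}y^3\varphi\Big(\frac y{r_0}\Big).$$
The second term is at most $Cr_0^{-2}e^{-c/r_0^2}$ times the magnitude of the first. Since $r_0\asymp k^{-1/2}$, the sum is negative for large $k$. □

### D.2 Proof of Theorem 4.1

Take any parameter $\theta'$ near the split point, and denote the perturbed copies by $(w^{(l)},a^{(l)})$. Merge them into one neuron by setting
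$$a_0=\sum_la^{(l)},\qquad\mu_l=a^{(l)}/a_0,\qquad w_0=\sum_l\mu_lw^{(l)} .$$
The $\mu_l$ keep their signs. The merged parameter $\theta$ is near $\theta_S$, so $L_n(\theta)\ge L_n(\theta_S)$. Expanding the square gives
$$L_{n+h}(\theta')\ge L_n(\theta)+2a_0\Big(\sum_l\mu_l\Psi_\theta(w^{(l)})-\Psi_\theta(w_0)\Big).$$

By Lemma D.1 and continuity, $\Psi_\theta$ is concave on a ball containing $w_0$ and all the $w^{(l)}$. Moreover,
$$w^{(0)}=\frac1{\mu_0}w_0+\sum_{l\ge1}\frac{-\mu_l}{\mu_0}w^{(l)}$$
is a convex combination. By concavity, the bracket above is non-negative. So $L_{n+h}(\theta')\ge L_n(\theta_S)$, and the split point is a local minimum. It is spurious because $\inf L_{n+h}\le\inf L_n$.

For Eq. 3, apply Corollary 3.5 at width $n'=\min\{n,\lfloor k/(8\log_2^2k)\rfloor\}$. For large $k$ it gives at least $2^{n'k/5}$ functions. If $n>n'$, split up to width $n$. □

### D.3 Proof of Theorem 4.2

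By positive homogeneity, we write neuron $0$ as $(w_0\cdot x+\beta_0)_+$ and the others as $a_j(u_j\cdot x-t_j)_+$ with $|u_j|=1$. This reduction is continuous wherever $a_0>0$ and all $w_j\ne0$. Local minima in the reduced parameters therefore give local minima in the original ones.

We repeat Appendix C with the threshold $t$ in place of the norm $r$. Now $c_p(t)$ denotes the Hermite coefficients of $(z-t)_+$, while $c_p^*$ and $N^*$ belong to $\sigma_2$. The functions $Q,M_1,M_2$ are those of Section B.1. Four points need checking.

*The interval.* We have $c_2(t)=\varphi(t)/\sqrt2$ and $c_4(t)=(t^2-1)\varphi(t)/\sqrt{24}$, while $c_2^*,c_4^*>0$. The sign conditions thus hold for $|t|<1$. From $N=M_2-M_1^2-Q^2$ we get $N'(0)=0$ and $N''=2Q(1-Q)-4\varphi^2$. Hence
$$q(0)=\frac1{\pi-2},\qquad q'(0)=0,\qquad(\log q)''(0)=\frac{12-4\pi}{\pi-2}<0 .$$
We take for $I$ a small interval around $0$.

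*The valley.* Define $\zeta_0+\zeta_1\cdot x$ as $w_0\cdot x+\beta_0$ plus the affine projection of $\sum_{j\ge1}a_j(u_j\cdot x-t_j)_+-f^*$. On $\mathcal V$, we then have $\beta_0\asymp k$ and $|w_0-\mathbf 1/2|\le C\sqrt m$. The remainder is $R=(-w_0\cdot x-\beta_0)_+$, and its norm is at most $e^{-ck}$.

The student now has odd coefficients of order $p\ge3$. They do not interact with the teacher, and they contribute $O(|\rho|^3)$ to $K$. So Eq. 4, Lemma C.1 and the arguments of Section C.2 for existence, location and distinctness are unchanged.

*The loss gap.* The function $\sigma_2^\sharp$ is the even part of $((z-2)_+)^\sharp$. A neuron $a(x_j-2)_+$ with the best $a$ therefore lowers the nonlinear error by $(N^*)^2/N(2)$, where $N^*=M_2(2)/2-M_1(2)^2$. From $N^*=0.002812\ldots$ and $N(2)=0.005179\ldots$ we get
$$\frac{(N^*)^2}{N(2)}>0.0015>0.0013>\frac{\varphi(2)^2}{2(\pi-2)}=\lim_k\gamma_k .$$
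Use $m$ such neurons in place of the copies in Lemma C.2, and let neuron $0$ fit the affine part. This shows that the minima are spurious. They are counted as in Corollary 3.5.

*Splitting.* We regard $(w,\beta)$ as the incoming vector. The Hessian form of $\Psi_\theta$ is a positive multiple of $\langle eA^2\rangle_t$, with $A$ affine, on the single hyperplane $t=-\beta/|w|$. For neuron $0$ of $\theta_S$, we have $|t|\asymp\sqrt k$ and $R=0$ on this hyperplane.

The proof of Eq. 10 then gives $\langle e\rangle_t+\sqrt3\,\mathrm{sd}_t(e)<0$. This strict inequality persists for nearby $\theta$ and $(w,\beta)$. So $\Psi_\theta$ is concave there, and Section D.2 applies. □
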